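# How small can a path-complete stability certificate be? Limits of system-adapted graph design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs with quadratic Lyapunov functions give upper bounds on the joint spectral radius (JSR) of a switched linear system. Ninite and Jungers recently obtained small graphs by adapting them to the system through forward lifts. We ask how far such adaptation can go, and count the nodes needed for relative accuracy $\varepsilon$ in fixed dimension $n$. For every system with positive JSR, $O(\varepsilon^{-n(n-1)/2})$ nodes suffice. For $n=2$ this is optimal in the worst case. For every $n\ge6$, we give a fixed system on which co-complete graphs, a class closed under forward lifts and node merging, need $\varepsilon^{-\Omega(n^2)}$ nodes as $\varepsilon\to0$, although a two-node graph has optimal value equal to the JSR. Our main result concerns arbitrary graphs. For every sufficiently large $n$, there is a fixed system on which every path-complete graph needs $\varepsilon^{-\Omega(n^{4/3})}$ nodes as $\varepsilon\to0$. Polytopic Lyapunov functions never need more than $O(\varepsilon^{-(n-1)/2})$ facets.

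## I. INTRODUCTION

A discrete-time switched linear system is asymptotically stable under arbitrary switching exactly when its *joint spectral radius* (JSR) is below one [2], [3]. The *path-complete framework* [4] bounds the JSR by placing a quadratic function on each node of a labeled graph and a matrix inequality on each edge. De Bruijn graphs reach any relative accuracy $\varepsilon$, but the size that guarantees this is exponential in $1/\varepsilon$.

One may instead design the graph for the system at hand. Ninite and Jungers [1] repeatedly split a node chosen from the tight constraints, and on difficult instances they obtain graphs far smaller than De Bruijn graphs. They close by pointing to the minimal graph structure needed to certify the JSR, and by proposing to study other lifts and selection rules.

Every such method is limited by the size of the smallest graph that reaches the required accuracy on the given system. This paper bounds that size.

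*Contributions:* All results concern quadratic Lyapunov functions. The dimension $n$ is fixed and $\varepsilon$ tends to zero.

First, every system with positive JSR has a co-complete graph with $O(\varepsilon^{-n(n-1)/2})$ nodes and accuracy $\varepsilon$, whatever the number of modes (Theorem 1). In the plane, where the experiments of [1] take place, a pair of matrices depending on $\varepsilon$ gives a matching lower bound for all path-complete graphs (Theorem 2).

Second, the graphs that the algorithm of [1] produces from the dual De Bruijn graph are co-complete, and they would remain so if merging nodes were allowed. For this class, the worst-case exponent of $1/\varepsilon$ has order exactly $n^2$ (Theorem 3).

Third, and mainly, no method of graph design can achieve an exponent linear in $n$. For large $n$, one fixed system forces $\varepsilon^{-cn^{4/3}}$ nodes on every path-complete graph (Theorem 4). In Theorems 3 and 4, the number of modes depends on $n$ but not on $\varepsilon$.

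*Related work:* The closest lower bounds are those of Ahmadi and Jungers [5]. They show that the number of pieces in a piecewise quadratic Lyapunov function cannot be bounded in terms of the dimension and the number of modes, without giving a rate in the accuracy. Angeli et al. [6, Proposition 3] exhibit a system that has a max-of-two-quadratics Lyapunov function but no quadratic certificate on a two-node co-complete graph. Theorem 4 shows that the gap between Lyapunov functions and graph certificates can be an arbitrarily large power as the dimension grows (Remark 2). Our lower bounds apply to the quadratic versions of other design methods as well, such as the lifts of [7] and the SMT search of [8].

The proofs use Dudley's covering of normal vectors [9], the Solovay–Kitaev theorem [10], DeVore's incoherent vectors [11], isotropic position [12], [13], and the method of bounding a rank after scaling [14]. The example for Theorem 4 exploits the loss in a Lagrangian relaxation, familiar from the scaling bound on the structured singular value [15].

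*Outline:* Section II fixes the setting. Section III proves the upper bound and settles the planar case. Section IV treats co-complete graphs, and Section V treats arbitrary graphs. Two technical proofs are in the Appendix.

*Notations:* We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $Q[x]=x^\top Qx$, and $\Pi_W$ for the orthogonal projector onto $W$. Words are read in time order, so $w=i_1\cdots i_k$ has product $A_w=A_{i_k}\cdots A_{i_1}$. Multiplicative constants may depend on the dimension. Constants in exponents are absolute.

## II. PRELIMINARIES

### A. Problem: the size of the smallest certificate

Let $\mathcal A=\{A_1,\dots,A_M\}\subset\mathbb R^{n\times n}$, with JSR $\rho(\mathcal A)=\lim_k\max_{|w|=k}\|A_w\|^{1/k}$. A graph $G=(S,E)$ has edges $(a,b,i)$ going from $a$ to $b$ and labeled by a single mode $i$. It is *path-complete* if every word labels a path. As in [1], $\gamma^\star(G)$ is the infimum of the $\gamma\ge 0$ for which there are matrices $P_a\succ0$ with
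$$\gamma^2P_a\succeq A_i^\top P_bA_i\qquad\text{for all }(a,b,i)\in E.\tag{1}$$
A path from $a$ to $b$ labeled $w$ then gives $\gamma^{2|w|}P_a\succeq A_w^\top P_bA_w$. Path-completeness implies $\rho(\mathcal A)\le\gamma^\star(G)$ [4, Theorem 2.4].

A graph is *co-complete* if each node has an incoming edge with each label, and *complete* if the same holds for outgoing edges. Both properties imply path-completeness.

**Definition 1 (Certificate size).** For $\rho(\mathcal A)>0$, let $N(\mathcal A,\varepsilon)$ be the least number of nodes of a path-complete graph with $\gamma^\star(G)\le(1+\varepsilon)\rho(\mathcal A)$. Let $N_{\rm cc}(\mathcal A,\varepsilon)$ be the same minimum over co-complete graphs.

In all our lower bounds $\rho(\mathcal A)=1$. Given a graph with $\gamma^\star(G)\le1+\varepsilon$, we fix a solution of (1) with $\gamma=1+2\varepsilon$. A lower bound extends to higher dimensions by padding the modes with zeros, since each $P_a$ can be restricted to the original coordinates.

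### B. Forward lifts

The *forward lift* of [1] replaces a node $v$ by copies $v^{(b)}$, one per out-neighbor $b$. An edge from $v$ to $b$ now starts at $v^{(b)}$, and every edge ending at $v$ is repeated toward all the copies. Each new node thus has the same incoming labels as the node it comes from, so co-completeness is preserved. It is also preserved by identifying nodes and by adding edges. The experiments of [1] start from the dual De Bruijn graph of order one, which is co-complete.

### C. Short products of rotations

We will need finitely many modes that quickly approximate any rotation.

**Lemma 1.** For $d\ge3$ there is a finite set $\Gamma_d\subset SO(d)$, closed under inversion, such that for $0<\varepsilon\le1/2$ every $g\in SO(d)$ is within $\varepsilon$ of a nonempty product of $O(\log^4(1/\varepsilon))$ elements of $\Gamma_d$.

*Proof.* The Solovay–Kitaev theorem [10, Theorem 1] gives this conclusion in $SU(2)$, for any finite inverse-closed set generating a dense subgroup. It passes to $SO(3)$ through the covering homomorphism. Place a copy of the resulting set on every triple of coordinates. Each element of $SO(d)$ is a product of $d(d-1)/2$ rotations in coordinate planes, and the approximation errors add. ∎

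## III. AN UPPER BOUND, OPTIMAL IN THE PLANE

### A. The upper bound

The next lemma dominates a bounded family of quadratic forms by a few forms that barely exceed its upper envelope.

**Lemma 2.** Let $\mathcal D$ be a nonempty set of $n\times n$ matrices with $0\preceq\Sigma\preceq I$, let $h(l)=\sup_{\Sigma\in\mathcal D}\Sigma[l]^{1/2}$, and let $0<\varepsilon\le1$. There is a set $\mathcal F$ of at most $C_n\varepsilon^{-n(n-1)/2}$ positive semidefinite matrices such that:

(a) every $\Sigma\in\mathcal D$ satisfies $\Sigma\preceq F$ for some $F\in\mathcal F$;

(b) $F[l]\le h(l)^2+8(n-1)\varepsilon|l|^2$ for all $F\in\mathcal F$ and all $l$.

*Proof.* See Appendix A. ∎

**Theorem 1.** If $\mathcal A\subset\mathbb R^{n\times n}$ is finite, $\rho(\mathcal A)>0$ and $0<\varepsilon\le1$, then
$$N(\mathcal A,\varepsilon)\le N_{\rm cc}(\mathcal A,\varepsilon)\le C_n'\,\varepsilon^{-n(n-1)/2},$$
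where $C_n'$ depends only on $n$.

*Proof.* Put $\bar\rho=(1+\varepsilon)\rho(\mathcal A)$. By [2], there is a norm whose unit ball $\mathcal K$ satisfies $A_i^\top\mathcal K\subseteq\bar\rho\,\mathcal K$ for all $i$. By John's theorem, we may change coordinates so that its support function satisfies $|l|^2/n\le h_{\mathcal K}(l)^2\le|l|^2$.

Apply Lemma 2 to $\mathcal D=\{\Sigma\succeq0:\Sigma[l]\le h_{\mathcal K}(l)^2\text{ for all }l\}$. Take $\mathcal F$ as node set, with $P_F=F+\varepsilon I$. By (b), $P_F[l]\le(1+8n^2\varepsilon)h_{\mathcal K}(l)^2$. Since $h_{\mathcal K}(A_il)\le\bar\rho\,h_{\mathcal K}(l)$, we get
$$\gamma^{-2}A_i^\top P_FA_i\in\mathcal D,\qquad\gamma^2=\bar\rho^2(1+8n^2\varepsilon).$$
By (a), this matrix is dominated by some $P_{F'}$. Add the edge $(F',F,i)$. The resulting graph is co-complete and satisfies (1). It remains to divide $\varepsilon$ by a constant depending on $n$. ∎

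### B. A matching planar example

For $n=2$, Theorem 1 gives $O(1/\varepsilon)$ nodes. Two modes suffice to attain this order.

**Theorem 2.** Let $0<\varepsilon<1/40$, $\delta=40\varepsilon$, and
$$A_1=\begin{pmatrix}1&0\\ \delta&1-\delta\end{pmatrix},\qquad A_2=\begin{pmatrix}1-\delta&-\delta\\0&1\end{pmatrix}.$$
Then $\mathcal A=\{A_1,A_2\}$ satisfies $\rho(\mathcal A)=1$ and $N(\mathcal A,\varepsilon)>1/(2000\varepsilon)$.

*Proof.* Both modes are nonexpansive for the maximum norm and have eigenvalue $1$, so $\rho(\mathcal A)=1$. Suppose that a graph with $N\le1/(50\delta)$ nodes has accuracy $\varepsilon$.

Consider a path from $a$ to $b$ labeled $1^N2^N$. Each half contains a closed subpath of length at most $N$. Put $m=\lceil4/\delta\rceil$. Repeating one of these subpaths gives paths from $a$ to $b$ labeled $1^s2^N$ and $1^N2^{s'}$, with $s,s'\in[m,m+N]$. Their lengths are at most $5/\delta$.

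The numbers $r=(1-\delta)^s$, $r'=(1-\delta)^{s'}$ and $\theta=1-(1-\delta)^N$ are at most $1/50$, and
$$x:=A_2^NA_1^se_1=\binom{1-\theta(2-r)}{1-r},\qquad x':=A_2^{s'}A_1^Ne_2=(1-\theta)\binom{r'-1}{1}.$$
These vectors are entrywise within $0.04$ of $(1,1)$ and $(-1,1)$. The matrix with columns $x,x'$ therefore has least singular value at least $\sqrt2-0.08>1.33$. Hence
$$\gamma^{10/\delta}\operatorname{tr}P_a\ge P_b[x]+P_b[x']\ge1.33^2\operatorname{tr}P_b .$$
As $\gamma^{5/\delta}\le e^{1/4}<1.33$, we obtain $\operatorname{tr}P_a>\operatorname{tr}P_b$. A path labeled $(1^N2^N)^N$ would then visit $N+1$ distinct nodes, a contradiction. ∎

## IV. CO-COMPLETE GRAPHS

For co-complete graphs, the exponent in Theorem 1 is optimal up to a factor tending to $4$ as $n$ grows.

**Theorem 3.** Let $n\ge6$ and $r=\lfloor n/2\rfloor$. There are a finite set $\mathcal A\subset\mathbb R^{n\times n}$ with $\rho(\mathcal A)=1$ and a constant $c_n>0$ such that, for all sufficiently small $\varepsilon$,
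$$N_{\rm cc}(\mathcal A,\varepsilon)\ge c_n\big(\varepsilon\log^4(1/\varepsilon)\big)^{-r(r-1)/2}.$$
For the same set, a complete graph with two nodes has $\gamma^\star(G)=1$.

*Proof.* On $\mathbb R^r\times\mathbb R^r$, take the *sum* $(y,z)\mapsto(y+z,0)$, the *swap* $(y,z)\mapsto(z,y)$, and the *rotations* $(y,z)\mapsto(y,gz)$ for $g\in\Gamma_r$. All are nonexpansive for $|y|+|z|$ and the swap is an isometry, so $\rho(\mathcal A)=1$.

For the two-node graph, take $P_1=\operatorname{diag}(I,tI)$ and $P_2=\operatorname{diag}(tI,I)$. Rotations label loops, the swap exchanges the nodes, and the sum leads from each node to node $1$. By Cauchy–Schwarz, (1) holds with $\gamma^2=1+1/t$. Let $t\to\infty$.

Now let $G$ be co-complete with accuracy $\varepsilon$, and write
$$P_a=\begin{pmatrix}Y_a&X_a\\X_a^\top&Z_a\end{pmatrix}.$$
Choose $b$ maximizing $\det Y_b$ and put $Y=Y_b$. Every node $a$ has an incoming swap edge, so $\det Z_a\le\gamma^{2r}\det Y$.

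By Lemma 1, the products $h$ of at most $s=O(\log^4(1/\varepsilon))$ elements of $\Gamma_r$ form an $\varepsilon$-net of $SO(r)$. For each such $h$, co-completeness gives a path ending at $b$ and labeled by a word for $h$ followed by the sum. Let $a=a(h)$ be its first node. With $\beta=\gamma^{2s+2}$,
$$D:=\beta P_a-\begin{pmatrix}Y&Yh\\h^\top Y&h^\top Yh\end{pmatrix}\succeq0 .$$

Set $\theta=(\beta\gamma^2)^r-1=O(\varepsilon\log^4(1/\varepsilon))$. Both $\beta Y_a\succeq Y$ and $\beta Z_a\succeq h^\top Yh$ have determinant at most $(1+\theta)\det Y$. The diagonal blocks of $D$ are therefore at most $\theta Y$ and $\theta h^\top Yh$. Since $D\succeq0$, its off-diagonal block equals $Y^{1/2}\Delta Y^{1/2}h$ with $\|\Delta\|\le\theta$. Thus
$$\beta X_a=Y^{1/2}(I+\Delta)Y^{1/2}h .$$

If $a(h)=a(h')$, it follows that $h'h^{-1}$ is similar to $(I+\Delta')^{-1}(I+\Delta)$. Its eigenvalues are within $2\theta/(1-\theta)$ of $1$. As $h'h^{-1}$ is orthogonal, $\|h-h'\|\le2\theta/(1-\theta)$. So $SO(r)$, a manifold of dimension $r(r-1)/2$, is covered by $|S|$ balls of radius $O(\varepsilon\log^4(1/\varepsilon))$. Comparing volumes gives the bound. ∎

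**Remark 1.** By Section II-B, Theorem 3 applies to every algorithm that starts from a co-complete graph and uses forward lifts, merges and edge additions, under any selection rule.

## V. ARBITRARY PATH-COMPLETE GRAPHS

The previous example becomes easy once co-completeness is dropped. We now construct a system that is hard for all graphs.

**Theorem 4.** There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, some finite set $\mathcal A\subset\mathbb R^{n\times n}$ satisfies $\rho(\mathcal A)=1$ and
$$N(\mathcal A,\varepsilon)\ge\varepsilon^{-c\,n^{4/3}}\qquad\text{for all sufficiently small }\varepsilon>0 .$$

Some of the modes will rotate a $d$-dimensional block of the state, with $d$ proportional to $n$. Following $j$ directions through these rotations costs a graph $\varepsilon^{-\Omega(dj)}$ nodes. In the remaining directions, the certificate only uses the fact that rotations preserve length, which amounts to one Lagrange multiplier for one quadratic equation. We design the equations so that such multipliers are insufficient unless $j$ has order at least $d^{1/3}$.

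### A. Small graphs cannot follow rotations

Fix $d\ge3$ and $1\le j<d$. For $g\in SO(d)$, write $\hat g=\operatorname{diag}(g,I_d)$.

**Definition 2 (Round matrix).** A symmetric $2d\times2d$ matrix $Q$ is *round* if there are $\mu\in\mathbb R$ and a subspace $W\subseteq\mathbb R^d$ of codimension at most $j$ with $Q(y,0)=\mu\,(y,0)$ for all $y\in W$.

**Lemma 3.** Fix $\Lambda,\delta>0$. Let $\varepsilon$ be sufficiently small and $\gamma=1+2\varepsilon$. For every set $\mathcal F$ of at most $\varepsilon^{-dj/13}$ matrices with $0\preceq F\preceq\Lambda I_{2d}$, there is a word $g_1\cdots g_k$ over $\Gamma_d$ with the following property. Whenever $F_0,\dots,F_k\in\mathcal F$ satisfy $\gamma^2F_{i-1}\succeq\hat g_i^\top F_i\hat g_i$ for all $i$, there is a round $Q$ with
$$F_0+\delta I\succeq Q\succeq F_k-\delta I .$$

*Proof.* Call $F$ *far* if $0\preceq F\preceq\Lambda I$ and $\|F-Q\|\ge\delta/2$ for every round $Q$. The far matrices form a compact set.

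*Step 1: far matrices have large orbits.* Let $F=\left(\begin{smallmatrix}Y&X\\X^\top&Z\end{smallmatrix}\right)$ be far, and let $V$ be the smallest $Y$-invariant subspace containing the range of $X$. If $\hat g^\top F\hat g=F$, then $g$ commutes with $Y$ and $gX=X$. So $g$ fixes $V$ pointwise and preserves each eigenspace of $Y|_{V^\perp}$. These eigenspaces have dimension less than $d-j$, because $F$ is not round. The stabilizer of $F$ thus has dimension at most $d(d-j-1)/2$, and its orbit has dimension at least $dj/2$.

Choose a space of skew-symmetric matrices, of dimension $\lceil dj/2\rceil$, on which the differential of the orbit map is injective. In exponential coordinates, the orbit map is bi-Lipschitz on a small ball of that space, uniformly for matrices near $F$. By compactness, there is $c_1>0$ such that, for $0<\zeta\le1$, every far matrix has at least $c_1\zeta^{-dj/2}$ conjugates at mutual distances greater than $2\zeta$.

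Consequently, for far $F$ and arbitrary $F'$, the set of $g$ satisfying
$$\|F-\hat g^\top F'\hat g\|\le\zeta\tag{2}$$
has that many disjoint translates. Its Haar probability is at most $\zeta^{dj/2}/c_1$.

*Step 2: choice of the word.* Take $\zeta=\varepsilon^{1/3}$. For small $\varepsilon$ we have $|\mathcal F|^2\zeta^{dj/2}<c_1$, since $2/13<1/6$. Hence there is $g$ for which (2) fails whenever $F,F'\in\mathcal F$ and $F$ is far.

By Lemma 1, take a word $v$ of length $s=O(\log^4(1/\varepsilon))$ whose product $h$ satisfies $\|h-g\|\le\varepsilon$. Let $\bar v$ be the reversed word of inverses. Our word is $(v\bar v)^r$ with $r=\lceil\varepsilon^{-1/2}\rceil$. Its length $k=2rs$ satisfies $\gamma^{2k}=1+o(\zeta)$.

*Step 3: the conclusion.* Put $h_i=g_i\cdots g_1$ and $\Phi_i=\gamma^{-2i}\hat h_i^\top F_i\hat h_i$. Then $F_0=\Phi_0\succeq\dots\succeq\Phi_k\succeq0$ and $\operatorname{tr}\Phi_0\le2d\Lambda$. So for some multiple $i<k$ of $2s$,
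$$\|\Phi_i-\Phi_{i+s}\|\le2d\Lambda/r=o(\zeta).$$
Here $h_i=I$ and $h_{i+s}=h$. Thus (2) holds for $(F_i,F_{i+s})$, and $F_i$ is within $\delta/2$ of a round $Q$. Finally, $F_0\succeq\gamma^{-2i}F_i\succeq\gamma^{-2k}F_k$, which gives the claim. All estimates are uniform in $\mathcal F$. ∎

### B. Quadratic equations with a hidden consequence

Let $\ell$ be a large prime, and put $p=\ell^2$, $L=p^2$ and $m=2L-1$. Following [11], let $c_1,\dots,c_L\in\mathbb R^p$ be the normalized indicator vectors of the graphs of the polynomials of degree at most $3$ over $\mathbb F_\ell$. Two such graphs share at most three points, so
$$|c_t|=1,\qquad(c_s\cdot c_t)^2\le9/p\quad(s\ne t).\tag{3}$$

The next lemma limits the linear dependencies among matrices of the form $a\,c_t^\top$.

**Lemma 4.** Almost every tuple $(V_1,\dots,V_L)$ of $L$-dimensional subspaces of $\mathbb R^m$ has the following property. For all subspaces $B_t\subseteq V_t$ of dimension at most $p/1152$,
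$$\dim\Big\{(a_t)\in\bigoplus_tB_t:\ \sum_ta_tc_t^\top=0\Big\}<L/16 .$$

*Proof.* Suppose that the property fails, and take a space $U_0$ of such dependencies with dimension $\lceil L/16\rceil$. For $U\subseteq U_0$, let $J(U)$ be the sum over $t$ of the dimensions of the projections of $U$ to $B_t$. Then $J(U_0)/\dim U_0\le p/72$.

Among the nonzero subspaces of $U_0$ minimizing $J(U)/\dim U$, choose one, $U$, of least dimension $u$. Let $j_t$ be the dimension of its $t$-th projection, and let $J=\sum_tj_t\ge1$. Then $J/u\le p/72$, and
$$J(U')>(J/u)\dim U'\qquad\text{for }0\ne U'\subsetneq U.\tag{4}$$

Identify $U$ with $\mathbb R^u$. Factor its $t$-th projection as $M_tR_t$, where $R_t\in\mathbb R^{j_t\times u}$ is surjective and $M_t\in\mathbb R^{m\times j_t}$ is injective with range in $V_t$. Appendix B shows that, by (4), the bases can be chosen so that
$$R_tR_t^\top=I,\qquad\sum_tR_t^\top R_t=(J/u)I.\tag{5}$$

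Define $\Theta_R$ on $\mathbb R^J=\bigoplus_t\mathbb R^{j_t}$ by $\Theta_R(\varphi)=\sum_tR_t^\top\varphi_tc_t^\top$. Since $\sum_tM_tR_tv\,c_t^\top=0$ for all $v\in\mathbb R^u$, every row of $(M_1\ \cdots\ M_L)$ lies in $\ker\Theta_R$.

The Gram matrix of $\Theta_R$ has blocks $(c_s\cdot c_t)R_sR_t^\top$. Its trace is $J$. By (3) and (5), its squared Frobenius norm is at most
$$J+\frac9p\operatorname{tr}\Big[\Big(\sum_tR_t^\top R_t\Big)^2\Big]=J+\frac{9J^2}{pu}\le\frac{9J}8 .$$
Cauchy–Schwarz on its eigenvalues shows that its rank is at least $8J/9$. Thus $\dim\ker\Theta_R\le J/9$.

We now count parameters, for fixed $u$ and $(j_t)$. The matrices $R_t$ contribute at most $uJ$. Given $R$ with $\dim\ker\Theta_R\le J/9$, the matrices $M_t$ contribute at most $mJ/9$. Given $M_t$, a subspace $V_t$ containing its range contributes $(L-j_t)(L-1)$. The tuple $(V_t)$ therefore lies in a semialgebraic set of dimension at most
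$$L^2(L-1)+J\big(u+m/9-(L-1)\big)<L^2(L-1),$$
where we used $u\le L/16+1$. The right side is the dimension of the space of all tuples. There are finitely many choices of $u$ and $(j_t)$, so the exceptional tuples have measure zero. ∎

We use Lemma 4 to build equations that force certain coordinates to vanish. The implication fails when the equations hold only on average over two vectors, even if a few linear conditions per equation are added.

**Proposition 1.** There is an absolute constant $c_0>0$ such that the following holds for all large $d$. There are integers $K\ge1$ and $j\in[c_0d^{1/3},d)$, matrices $\xi_\tau,\eta_\tau\in\mathbb R^{d\times d}$ for $1\le\tau\le K$, an orthogonal projector $\Omega$ on $\mathbb R^d$, and $\sigma\in(0,1]$, for which the forms $q_\tau(x)=\xi_\tau x\cdot\eta_\tau x$ satisfy:

(i) If $q_\tau(x)=0$ for all $\tau$, then $\Omega x=0$.

(ii) Let $V\subseteq\mathbb R^d$ have codimension at most $2j$, and let $W_1,\dots,W_K\subseteq\mathbb R^d$ have codimension at most $j$. Then there are unit vectors $x_1,x_2\in V$ such that, for all $\tau$ and $i=1,2$,
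$$\xi_\tau x_i\in W_\tau,\qquad q_\tau(x_1)+q_\tau(x_2)=0,\qquad|\Omega x_i|^2\ge\sigma .$$

*Proof.* By Bertrand's postulate, choose $\ell$ with $10p^3\le d\le640p^3$. Set $j=\lfloor p/4608\rfloor$.

*Construction.* Choose a set $T$ of $p(p+1)/2$ indices such that the matrices $c_tc_t^\top$ with $t\in T$ span all the $c_tc_t^\top$. Let
$$X=\{(\alpha,\beta,\omega):\ \alpha,\beta\in\mathbb R^{m\times p},\ \omega\in\mathbb R^L,\ \omega_t=0\text{ for }t\in T\}.$$
The vector $\omega$ has $k=p(p-1)/2\ge L/4$ free coordinates, and $\dim X=2mp+k\le5p^3$. Put $\alpha_t=(\alpha c_t,\omega_t)$ and $\beta_t=(\beta c_t,\omega_t)$, both in $\mathbb R^{2L}$.

Choose $L$-dimensional subspaces $\tilde V_t\subset\mathbb R^{2L}$ independently and uniformly. Almost surely, deleting the last coordinate is injective on each $\tilde V_t$ and each $\tilde V_t^\perp$. By rotation invariance, each of the two resulting tuples of subspaces of $\mathbb R^m$ is uniformly distributed. Fix a choice for which both have the property of Lemma 4. For $x=(\alpha,\beta,\omega)$, define
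$$\tilde\xi_tx=\Pi_{\tilde V_t}\alpha_t+\Pi_{\tilde V_t^\perp}\beta_t,\qquad\tilde\eta_tx=\Pi_{\tilde V_t}\beta_t+\Pi_{\tilde V_t^\perp}\alpha_t .$$
Then
$$\tilde\xi_tx\cdot\tilde\eta_tx=\alpha_t\cdot\beta_t=c_t^\top\alpha^\top\beta\,c_t+\omega_t^2.\tag{6}$$

Extend (6) to complex vectors $x'+\mathrm ix''$, without conjugation. Its real and imaginary parts are the scalar products of $(\tilde\xi_tx',\tilde\xi_tx'')$ with $(\tilde\eta_tx',-\tilde\eta_tx'')$ and with $(\tilde\eta_tx'',\tilde\eta_tx')$. These are our $K=2L$ forms, and in both cases $\xi_\tau$ is the first factor. We embed $X\times X$ in $\mathbb R^d$, let all maps ignore the extra coordinates, and pad their values with zeros. The projector $\Omega$ keeps $(\omega',\omega'')$.

*Property (i).* If (6) vanishes for $t\in T$, the spanning property gives $c_t^\top\alpha^\top\beta c_t=0$ for every $t$. The remaining equations read $\omega_t^2=0$ in $\mathbb C$.

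*Property (ii).* We look for $x_1=(x,0)$ and $x_2=(0,x)$ with $x\in X$. These represent $x$ and $\mathrm ix$, so $q_\tau(x_2)=-q_\tau(x_1)$.

Membership in $V$ imposes at most $4j$ linear equations on $x$. For each $t$, membership in the spaces $W_\tau$ imposes at most $4j$ equations on $\tilde\xi_tx$. The latter follow from
$$\alpha_t\perp B_t,\qquad\beta_t\perp B_t',\tag{7}$$
for suitable $B_t\subseteq\tilde V_t$ and $B_t'\subseteq\tilde V_t^\perp$ of dimension exactly $4j\le p/1152$. Hence (7) and all the membership conditions hold on some subspace $Y\subseteq X$ of dimension exactly $2mp+k-8jL-4j$.

On $\{\omega=0\}$, the equations (7) say that $\alpha$ and $\beta$ are orthogonal to matrices $a\,c_t^\top$. By Lemma 4, their total rank exceeds $2(4jL-L/16)$. Therefore
$$\dim(Y\cap\{\omega=0\})<2mp-8jL+L/8\le\dim Y .$$
So $\max\{|\omega|^2:x\in Y,\ |x|=1\}$ is positive.

This argument applies to every tuple $((B_t),(B_t'),Y)$ of the stated dimensions for which (7) holds on $Y$. These tuples form a compact set, on which the maximum is continuous. Take $\sigma$ to be its least value. ∎

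### C. The switched system

Take the data of Proposition 1, rescaled so that $\|\xi_\tau\|,\|\eta_\tau\|\le1/(2\sqrt K)$. Define symmetric matrices $H_0,\dots,H_K$ by
$$H_\tau[x]=|x|^2+\sum_{s\le\tau}q_s(x),$$
so that $\|H_\tau-I\|\le1/4$. For $1\le\tau\le K$, let $Z_\tau\succ0$ be the square root of $H_{\tau-1}-\frac14(\eta_\tau-\xi_\tau)^\top(\eta_\tau-\xi_\tau)$, and put
$$D_\tau^\pm x=\big(\tfrac12(\eta_\tau\pm\xi_\tau)x,\ Z_\tau x\big)\in\mathbb R^{2d}.$$
Then $|D_\tau^-x|^2=H_{\tau-1}[x]$ and $|D_\tau^+x|^2=H_\tau[x]$. For a parameter $\kappa\in(0,1/2]$, put also
$$H_*=(1+\kappa\sigma/2)I-\kappa\Omega,\qquad D_0^+x=(H_*^{1/2}x,0),\qquad D_{K+1}^-x=(H_K^{1/2}x,0).$$

For $0\le\tau\le K$, let $T_\tau$ map $D_\tau^+x$ to $D_{\tau+1}^-x$ and vanish on the orthogonal complement of the range of $D_\tau^+$. The maps $T_1,\dots,T_K$ are partial isometries that do not depend on $\kappa$. Moreover $\|T_0\|^2\le1/(1-\kappa)\le2$.

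Finally, take pairwise nonparallel unit vectors $u_0,\dots,u_K\in\mathbb R^2$, and set $u_{K+1}=u_0$. They serve to penalize the use of the maps $T_\tau$ out of order. Our set $\mathcal A$ acts on $\mathbb R^{2d}\otimes\mathbb R^2$ and consists of
$$A_\tau=T_\tau\otimes u_{\tau+1}u_\tau^\top\quad(0\le\tau\le K),\qquad\hat g\otimes I_2\quad(g\in\Gamma_d).$$

**Proposition 2.** For sufficiently small $\kappa>0$, we have $\rho(\mathcal A)=1$.

*Proof.* The rotations give $\rho(\mathcal A)\ge1$. Let $\Pi$ be the projector onto $(\mathbb R^d\times0)\otimes u_0$, so that $A_0=A_0\Pi$. All other modes have norm at most $1$. It suffices to prove $\|\Pi BA_0\|\le1$ for every product $B$ of those modes, since all products then have norm at most $\sqrt2$.

Let $\theta<1$ be the largest $|u_s\cdot u_\tau|$ with $0\le s<\tau\le K$. Unless the factors of $B$ other than rotations are exactly $A_1,\dots,A_K$ in time order, one of these scalar products appears in $\Pi BA_0$. The norm is then at most $\theta/\sqrt{1-\kappa}$, which is at most $1$ for $\kappa\le1-\theta^2$.

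In the remaining case, it is enough to show $|\Psi x|^2\le H_*[x]$ for unit vectors $x$, where
$$\Psi=T_K\hat g_K\cdots T_1\hat g_1D_1^-,\qquad g_1,\dots,g_K\in SO(d).$$
This map is nonexpansive and independent of $\kappa$.

Suppose that $|\Psi x|=1$, so that no factor reduces the norm. If the vector entering $\hat g_\tau$ is $D_\tau^-x$, then $\hat g_\tau D_\tau^-x=D_\tau^+x'$ for some $x'$. The second blocks give $Z_\tau x=Z_\tau x'$, hence $x'=x$. Comparing norms gives $q_\tau(x)=0$, and the next vector is $D_{\tau+1}^-x$. By induction and Proposition 1(i), $\Omega x=0$.

By compactness, $1-|\Psi x|^2$ has a positive lower bound over all $g_1,\dots,g_K$ and all unit $x$ with $|\Omega x|^2\ge\sigma/2$. Take $\kappa$ below this bound. For these $x$ we have $|\Psi x|^2\le1-\kappa\le H_*[x]$. For the other unit vectors, $|\Psi x|^2\le1\le H_*[x]$. ∎

### D. Proof of the lower bound

We can now show that a small graph would carry a quantity that decreases forever along a suitable path.

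*Proof of Theorem 4.* Take $d=\lfloor n/4\rfloor$ and the system above, with $\kappa$ as in Proposition 2. Put $\nu=\kappa\sigma/2$. Fix $\Lambda$ large and $\delta>0$ small enough that
$$\frac1{1-\nu}\Big(\frac\Lambda{\Lambda+1}-5(K+1)\delta\Big)-\delta\ge1+\frac\nu2.\tag{8}$$
Suppose that a path-complete graph with $N\le\varepsilon^{-dj/27}$ nodes has accuracy $\varepsilon$. We derive a contradiction for all small $\varepsilon$. This suffices, since $dj\ge c_0d^{4/3}$.

*Step 1: a potential.* The mode $A_K$ is a partial isometry with range $(\mathbb R^d\times0)\otimes u_0$. Hence, for $W\subseteq\mathbb R^d$,
$$\tilde\Pi_W=A_K^\top(\Pi_{W\times0}\otimes u_0u_0^\top)A_K$$
is an orthogonal projector. Let $\lambda(a)$ be the largest $\lambda$ such that $P_a\succeq\lambda\tilde\Pi_W$ for some $W$ of dimension $d-j$. The maximum exists by compactness, and it is positive.

*Step 2: truncation.* The matrices $P_a$ may be badly conditioned, so we truncate them. For $P\succeq0$, define
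$$f_\Lambda(P)=\Lambda P(P+\Lambda I)^{-1},\qquad\text{that is,}\qquad f_\Lambda(P)[x]=\min_y\big(P[y]+\Lambda|x-y|^2\big).$$
This map is monotone, and $f_\Lambda(P)$ is at most both $P$ and $\Lambda I$. The variational formula also gives, for $\gamma\ge1$ and $\Lambda'\ge\|A\|^2\Lambda$,
$$\gamma^2P\succeq A^\top P'A\quad\Longrightarrow\quad\gamma^2f_{\Lambda'}(P)\succeq A^\top f_\Lambda(P')A.\tag{9}$$

Put $\Lambda_0=2\Lambda$ and $\Lambda_\tau=\Lambda$ for $1\le\tau\le K$. For nodes $a,b$, define $2d\times2d$ matrices by
$$F_\tau(a,b)[v]=f_{\Lambda_\tau}\big(P_a/\lambda(b)\big)[v\otimes u_\tau].$$
There are at most $(K+1)N^2\le\varepsilon^{-dj/13}$ of them. Let $\mathbf w$ be the word of rotations given by Lemma 3 for this family, with parameters $2\Lambda$ and $\delta$.

*Step 3: one period.* Consider any path labeled, in time order, by
$$A_K\ \mathbf w\ A_0\ \mathbf w\ A_1\ \mathbf w\ \cdots\ A_{K-1}\ \mathbf w.\tag{10}$$
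Let $a$ be its first node and $b$ its last. Number the copies of $\mathbf w$ from $0$ to $K$, and let copy $\tau$ lead from $a_\tau$ to $b_\tau$, so that $b_K=b$. We claim that $\lambda(a)>\lambda(b)$.

By (9) and Lemma 3, there are round matrices $Q_\tau$, with data $(\mu_\tau,W_\tau)$, such that
$$F_\tau(a_\tau,b)+\delta I\succeq Q_\tau\succeq F_\tau(b_\tau,b)-\delta I.\tag{11}$$
Let $W$ attain $\lambda(b)$. Apply Proposition 1(ii) to $W_1,\dots,W_K$ and
$$V=\{x:\ H_*^{1/2}x\in W_0,\ H_K^{1/2}x\in W\}.$$
Let $x$ be either of the resulting vectors $x_1,x_2$. Each $D_\tau^\pm x$ has squared norm at most $2$. We record four relations.

- Since $H_*^{1/2}x\in W_0$, we have $Q_0[D_0^+x]=\mu_0H_*[x]$.

- For $0\le\tau<K$, applying (9) to the edge labeled $A_\tau$ gives $\gamma^2F_\tau(b_\tau,b)[D_\tau^+x]\ge F_{\tau+1}(a_{\tau+1},b)[D_{\tau+1}^-x]$. For small $\varepsilon$ we have $2\Lambda(1-\gamma^{-2})\le\delta$, so (11) yields
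$$Q_\tau[D_\tau^+x]\ge Q_{\tau+1}[D_{\tau+1}^-x]-5\delta .$$

- For $1\le\tau\le K$, the difference $D_\tau^+x-D_\tau^-x=(\xi_\tau x,0)$ lies in $W_\tau\times0$, and the sum has first block $\eta_\tau x$. Hence
$$Q_\tau[D_\tau^+x]-Q_\tau[D_\tau^-x]=\mu_\tau q_\tau(x).$$

- We have $f_\Lambda(P_b/\lambda(b))\succeq f_\Lambda(\tilde\Pi_W)=\frac\Lambda{\Lambda+1}\tilde\Pi_W$. Since $H_K^{1/2}x\in W$, (11) yields
$$Q_K[D_K^+x]\ge\tfrac\Lambda{\Lambda+1}H_K[x]-2\delta .$$

Chaining these relations gives
$$\mu_0H_*[x]+\sum_{\tau=1}^K\mu_\tau q_\tau(x)\ge\frac\Lambda{\Lambda+1}H_K[x]-5(K+1)\delta .$$
Average over $x_1$ and $x_2$. The terms $q_\tau$ cancel, $H_K[x]$ averages to $1$, and $0<H_*[x_i]\le1-\nu$. By (8), $\mu_0-\delta\ge1+\nu/2$.

By (11), the positive definite form $y\mapsto P_{a_0}[(y,0)\otimes u_0]$ is therefore at least $(1+\nu/2)\lambda(b)|y|^2$ on $W_0$. By the min-max principle, its $d-j$ largest eigenvalues are at least $(1+\nu/2)\lambda(b)$. Let $W'$ be spanned by corresponding eigenvectors. The first edge of the path gives
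$$\gamma^2P_a\succeq A_K^\top P_{a_0}A_K\succeq(1+\nu/2)\lambda(b)\,\tilde\Pi_{W'}.$$
For small $\varepsilon$ we have $\gamma^2<1+\nu/2$, which proves the claim.

*Step 4: repetition.* By path-completeness, some path is labeled by $N$ copies of (10). Along it, $\lambda$ takes $N+1$ distinct values, although the graph has only $N$ nodes. ∎

**Remark 2.** Every system with positive JSR has a polytopic norm with $O(\varepsilon^{-(n-1)/2})$ facets in which all modes have norm at most $(1+\varepsilon)\rho(\mathcal A)$. To see this, take a nearly extremal norm [2] in John's position and apply Dudley's theorem [9]: a convex body inside the unit ball is within Hausdorff distance $\varepsilon$ of a polytope with $O(\varepsilon^{-(n-1)/2})$ facets. Then intersect that polytope with its negative. On the system of Theorem 4, the smallest graph is at least this number of facets raised to a power of order $n^{1/3}$.

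## VI. CONCLUSION

We bounded what can be gained by adapting a path-complete graph with quadratic functions to the system. In the plane, the worst-case size is $\Theta(1/\varepsilon)$. For co-complete graphs, the worst-case exponent of $1/\varepsilon$ is $\Theta(n^2)$. For arbitrary graphs and large $n$, it lies between $cn^{4/3}$ and $n(n-1)/2$. Hence no choice of lifts or selection rules can match the worst-case size of polytopic Lyapunov functions in high dimension.

The exact order of the last exponent remains open. The constant $c$ in our proof is very small, so Theorem 4 describes growth with the dimension and gives no useful numerical bound in low dimension. Theorem 1 starts from a nearly extremal norm, and it would be useful to reach its bound using only the tight subgraph of [1].

## APPENDIX

### A. Proof of Lemma 2

For $n=1$, take $\mathcal F=\{\sup\mathcal D\}$. Let $n\ge2$ and argue by induction. As a supremum of seminorms, $h$ is the support function of a compact convex set $\mathcal K$ inside the unit ball. Let
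$$\mathcal N=\{(x,l):\ x\in\mathcal K,\ |l|=1,\ l\cdot x=h(l)\}.$$
As in [9], send each $z$ with $|z|=3$ to its nearest point $x$ in $\mathcal K$ and to the direction of $z-x$. This map is onto $\mathcal N$, and it is Lipschitz with an absolute constant. So $\mathcal N$ splits into $O(\varepsilon^{-(n-1)})$ classes of diameter at most $\varepsilon$.

Given $\Sigma\in\mathcal D$, let $t\ge0$ be the minimum of $h(l)^2-\Sigma[l]$ on the unit sphere, attained at $l$. Then $\hat\Sigma=\Sigma+tI$ satisfies $\hat\Sigma[v]\le h(v)^2$ for all $v$, with equality at $l$. Put $x=\hat\Sigma l/h(l)$, or $x=0$ if $h(l)=0$. Cauchy–Schwarz gives $(v\cdot x)^2\le\hat\Sigma[v]$. Hence $(x,l)\in\mathcal N$, and $\Sigma'=\hat\Sigma-xx^\top$ satisfies $0\preceq\Sigma'\preceq I$ and $\Sigma'l=0$. Assign $\Sigma$ to the class of $(x,l)$.

Fix a class to which some matrix is assigned, a point $(x_0,l_0)$ in it, and $\pi=\Pi_{l_0^\perp}$. For each assigned $\Sigma$, we have $\|xx^\top-x_0x_0^\top\|\le2\varepsilon$ and $|\Sigma'l_0|\le\varepsilon$. The latter gives $\|\Sigma'-\pi\Sigma'\pi\|\le2\varepsilon$, so
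$$\|\hat\Sigma-x_0x_0^\top-\pi\Sigma'\pi\|\le4\varepsilon.\tag{12}$$

Apply the induction hypothesis on $l_0^\perp$ to the matrices $\pi\Sigma'\pi$ of this class. For each resulting $F'$, extended by zero, put $F=x_0x_0^\top+F'+4\varepsilon I$ in $\mathcal F$. Property (a) follows from (12). For unit $v$, the induction hypothesis and (12) give
$$F[v]\le\sup\,(x_0x_0^\top+\pi\Sigma'\pi)[v]+8(n-2)\varepsilon+4\varepsilon\le h(v)^2+8(n-1)\varepsilon,$$
where the supremum is over the class. This is (b). The exponent of $1/\varepsilon$ in $|\mathcal F|$ is $(n-1)+(n-1)(n-2)/2=n(n-1)/2$. ∎

### B. Proof of the normalization (5)

This is the known isotropic position [12], [13]; we include a proof for completeness. Omit the indices with $j_t=0$, and consider
$$\phi(X)=\sum_t\log\det(R_tXR_t^\top)\qquad\text{on }\{X\succ0:\det X=1\}.$$
Write $X=O\operatorname{diag}(\lambda_1,\dots,\lambda_u)O^\top$ with $O$ orthogonal and $\lambda_1\ge\dots\ge\lambda_u$.

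Fix an orthogonal matrix $O_0$, and let $U^{(i)}$ be the span of its first $i$ columns. For each $t$, select the $j_t$ indices $i$ at which $\dim R_tU^{(i)}$ increases. The corresponding minor of $R_tO$ is bounded away from zero for $O$ near $O_0$. For such $O$, the Cauchy–Binet formula and $\sum_i\log\lambda_i=0$ give
$$\phi(X)\ge-C+\sum_{i=1}^u\big(J(U^{(i)})-J(U^{(i-1)})\big)\log\lambda_i=-C+\sum_{i=1}^{u-1}\Big(J(U^{(i)})-\frac{iJ}u\Big)\log\frac{\lambda_i}{\lambda_{i+1}} .$$
By (4), each coefficient in the last sum is at least $1/u$. By compactness of the orthogonal group, $\phi(X)\ge-C'+u^{-1}\log(\lambda_1/\lambda_u)$ for all $X$. Thus $\phi$ attains its minimum.

Change the basis of $U$ so that a minimizer is $I$, and the bases of the spaces $\mathbb R^{j_t}$ so that $R_tR_t^\top=I$. The first-order condition says that $\sum_tR_t^\top R_t$ is a multiple of $I$. Its trace is $J$, which gives (5). ∎
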